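# Sharp Thresholds for Exact Inference via the Mean Field Objective, and Applications to Log-Submodular Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the mean field objective (ELBO) tells when *exact* inference is tractable. Consider a binary model with interactions of any order and sign, in which no single pair of variables interacts strongly. The relaxation rate of its Gibbs sampler, under the worst external field, equals the concavity margin of its ELBO up to a small error. The error bound depends neither on the dimension nor on the order.

We also locate the computational threshold in terms of the total interaction weight per variable. For models of order $k$ it is exactly $(k/(k-1))^k$, and for unbounded order it is exactly $e$, with no further assumption. For log-submodular models of any order whose pair interactions are weak, it rises to exactly $4$, which is beyond the tree uniqueness threshold. Below these values the ELBO is concave and the partition function has a fully polynomial randomized approximation scheme. Above them, both the log-partition function and the optimal ELBO are NP-hard to estimate within $\Omega(n)$.

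## 1 Introduction

Suppose that a catalogue $\mathcal V$ of $n$ items comes with a trained utility $F$, and that recommendations are drawn from $p(S)=\exp(F(S))/Z$. Using the model requires samples. Fitting or validating it requires $\log Z$.

Bian, Buhmann and Krause [8] observed that for submodular $F$ the mean field lower bound on $\log Z$, the ELBO, is continuous DR-submodular. They gave an optimal $1/2$-approximation algorithm for such functions. Their guarantee compares one product distribution with the best product distribution. It leaves open how close the bound is to $\log Z$, and when $p$ itself is within reach.

We answer both questions through the Hessian of the ELBO. The main obstacle is that practical submodular utilities have terms of very high order, since a single concept can be covered by thousands of items. The usual mixing criteria examine second differences of $F$ at the vertices of the cube, and they deteriorate with the order. We prove that the Gibbs sampler is governed instead by the Hessian at an interior point: the mean field update of its current state.

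**Typical Application Domains.** The results apply to higher-order Gibbs random fields, set cover and facility location models, and the FLID diversity model [26]. They also give two-sided estimates of the Posterior-Agreement (PA) score, for which [8] gives lower bounds.

**Contributions.**

1. We prove that the concavity of the ELBO determines the relaxation rate of the Gibbs sampler, with the sharp constant and at every order (Theorem 3). A bound on the gap between the ELBO and $\log Z$ follows (Corollary 2).
2. We determine the computational threshold for binary models of every order (Theorem 1(i)).
3. We show that submodularity moves the threshold from $e$ to $4$ when pair interactions are weak (Theorem 1(ii)). Correlation decay fails in this range (Appendix A).

### 1.1 Problem Statement and Related Work

**Notation.** We identify $S\subseteq\mathcal V=[n]$ with its indicator vector $X$. Every energy $F$ has a unique expansion
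$$F(S)=F(\emptyset)+\sum_{i\in S}h_i+\sum_{|A|\ge2}w_A\,\mathbf 1[S\cap A\neq\emptyset].\tag{1}$$
The input lists the nonzero coefficients, which may have either sign. The *external field* $\mathbf h$ is always unrestricted. The *order* of $F$ is the largest $|A|$ with $w_A\ne0$. Its *load* and *overlap* are
$$\gamma(F)=\max_i\sum_{A\ni i}|w_A|,\qquad \varepsilon(F)=\max_{i\ne j}\sum_{A\ni i,j}|w_A| .$$

Let $\sigma$ be the logistic sigmoid, $H$ the binary entropy, and $v(t)=t(1-t)$. Let $q(\cdot|\mathbf x)$ be the product distribution with marginals $\mathbf x$, and let $f_{\rm mt}(\mathbf x)=\mathbb E_{q(\cdot|\mathbf x)}F$ be the multilinear extension. The ELBO is
$$f(\mathbf x)=f_{\rm mt}(\mathbf x)+\sum_iH(x_i)\le\log Z .$$
We write the Hessian of $f_{\rm mt}$ as the quadratic form
$$Q(\mathbf x,\mathbf a)=\sum_{i\ne j}\nabla^2_{ij}f_{\rm mt}(\mathbf x)\,v(x_i)v(x_j)a_ia_j,\qquad \nabla^2_{ij}f_{\rm mt}(\mathbf x)=-\sum_{A\ni i,j}w_A\prod_{l\in A\setminus\{i,j\}}(1-x_l).\tag{2}$$
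Sums over $i\ne j$ run over ordered pairs. The *mean field index* of $F$ is
$$\lambda(F)=\sup\Big\{Q(\mathbf x,\mathbf a):\ \mathbf x\in(0,1)^n,\ \sum_iv(x_i)a_i^2=1\Big\}\ge0 .$$
Since $H''=-1/v$, **the ELBO is concave if and only if $\lambda(F)\le1$**. The parameters $\lambda,\gamma,\varepsilon$ are subadditive, positively homogeneous, and independent of $\mathbf h$.

We say that exact inference is *tractable* on a class of energies if two tasks can be done in randomized time polynomial in the input size and $1/\xi$: sampling within total variation distance $\xi$ of $p$, and estimating $\log Z$ within $\pm\xi$. We call a class *hard* if, for some constant $\alpha>0$, each of $\log Z$ and $\max f$ is NP-hard to estimate within $\pm\alpha n$.

**Background & Related Work.** Variational inference for log-submodular models began with Djolonga and Krause [12]. Gotovos, Hassani and Krause [16] and Rebeschini and Karbasi [23] proved rapid mixing for models that are globally close to modular or satisfy a Dobrushin-type condition. Conditions of the latter type add up worst-case pairwise influences, so they charge a set $A$ in proportion to its size.

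The load is the classical interaction norm of a lattice gas, and analyticity at sufficiently small load goes back to [15]. Barvinok [5] treats polynomials in $\pm1$ variables, under a condition that weakens with the degree. For order two, the threshold $4$ follows from Dobrushin's condition and the hardness theorem of Sly and Sun [24].

Spectral criteria for pairwise models appear in [10, 13, 21]. Closest in form to Theorem 3 is a spectral gap bound of Guo, Spielman and Zhang [17] for Ising models, which involves only the top eigenvalue of an auxiliary matrix. Higher-order models are treated in [1, 2], with unspecified small constants. The criterion of [2] bounds the discrete Hessian at every vertex. For a single term of (1), that Hessian has eigenvalues $\pm|w_A|\sqrt{|A|-1}$ whenever $|S\cap A|=1$. Even a one-sided bound at the vertices therefore cannot be uniform in the order.

Our proof of Theorem 3 starts from the Bochner method of Bakry and Émery [4], developed for particle systems in [9]. The new step is the passage from the vertices to the interior of the cube. The recursion behind Theorem 4 follows Weitz [27] and Liu and Lu [19], with a continuous interpolation in the spirit of Michelen and Perkins [20]. Energies with all $w_A\le0$ are one-sided marginals of bipartite hard-core models, for which Chen, Liu and Yin [11] proved related uniqueness bounds. For hypergraph models, the relation between correlation decay and tractability is known to be delicate [7, 25].

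## 2 Applications to Exact Inference

Put $\gamma_k=(k/(k-1))^k$. Thus $\gamma_2=4$, $\gamma_3=27/8$, and $\gamma_k$ decreases to $\gamma_\infty=e$.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for every fixed $\gamma>0$.*

*(i) Fix $2\le k\le\infty$, and consider all energies of order at most $k$ and load at most $\gamma$.*

- *If $\gamma<\gamma_k$, the ELBO is concave and exact inference is tractable.*
- *If $\gamma>\gamma_k$, the class is hard.*

*(ii) Consider submodular energies of any order and load at most $\gamma$.*

- *If $\gamma<4$, the ELBO is concave. If in addition the overlap is at most $c(4-\gamma)$, exact inference is tractable, and the Gibbs sampler has spectral gap at least $(4-\gamma)/(8n)$.*
- *If $\gamma>4$, the class is hard under any fixed positive bound on the overlap, already for set cover functions with an external field.*

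A concave ELBO can be maximized to any accuracy by convex programming. So in each class, mean field inference and exact inference become hard at the same point. The proof is in Appendix D.

### 2.1 Estimating the Posterior-Agreement (PA)

Let $F'$ and $F''$ be trained on two folds of the data. At inverse temperature $\beta$, the PA objective is
$$\log\sum_Sp'_\beta(S)\,p''_\beta(S)=\log Z(\beta F'+\beta F'')-\log Z(\beta F')-\log Z(\beta F'').$$

**Corollary 1.** *Assign to the pair $F',F''$ the load $\beta(\gamma(F')+\gamma(F''))$ and the overlap $\beta(\varepsilon(F')+\varepsilon(F''))$. In the tractable cases of Theorem 1, the PA objective can be estimated within $\pm\xi$ in randomized polynomial time. In the hard cases it cannot be estimated within $\pm1$ in such time unless $\mathrm{NP}=\mathrm{RP}$, even when each posterior alone is tractable.*

## 3 An Optimal Criterion for Exact Inference

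We begin with the obstruction. Any failure of concavity can be turned into hardness, even at vanishing overlap.

**Theorem 2.** *Let $F_0$ have rational coefficients and $\lambda(F_0)>1$, and let $\eta_0>0$. The class of energies with order at most that of $F_0$ and*
$$\gamma\le\gamma(F_0)+\eta_0,\qquad\lambda\le\lambda(F_0)+\eta_0,\qquad\varepsilon\le\eta_0$$
*is hard. If all weights $w_A$ of $F_0$ are nonnegative, so are those of the hard instances.*

The proof is in Appendix B.1. We now show that concavity with a margin suffices for tractability.

### 3.1 Coordinate Ascent with Rounding

The Gibbs sampler is the mean field coordinate update followed by randomized rounding.

> **Algorithm 1: `MeanField-Gibbs`$(F,T)$**
>
> 1. Starting from any $\mathbf x\in[0,1]^n$, set $x_i\leftarrow\sigma(\nabla_if_{\rm mt}(\mathbf x))$ for $i=1,\dots,n$.
> 2. Draw $X\sim q(\cdot|\mathbf x)$.
> 3. Repeat $nT$ times: pick $i$ uniformly and redraw $X_i\sim\mathrm{Bernoulli}(\sigma(\nabla_if_{\rm mt}(X)))$.
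> 4. Output $X$.

Let $\partial_ig$ be the value of $g$ at $X_i=1$ minus its value at $X_i=0$. Define the following functions of $X$:
$$\pi_i=\sigma(\partial_iF),\qquad v_i=v(\pi_i),\qquad L_ig=g-\mathbb E[g\mid X_{-i}]=(X_i-\pi_i)\,\partial_ig .$$
Expectations are under $p$. With $L=\sum_iL_i$, one Gibbs step has transition operator $I-L/n$. The *relaxation rate* $\kappa(F)$ is the smallest nonzero eigenvalue of $L$, so the spectral gap is $\kappa/n$. The output of Algorithm 1 is within total variation distance $\exp(\gamma n/2-\kappa T)$ of $p$ (Appendix D).

**Theorem 3.** *There is an absolute constant $K$ such that every energy $F$, with index $\lambda$, load $\gamma$ and overlap $\varepsilon$, satisfies*
$$1-\lambda-K\gamma\varepsilon\ \le\ \inf_{\mathbf b\in\mathbb R^n}\kappa(F+\mathbf b^\top X)\ \le\ \max\{1-\lambda,0\}+K_\gamma\,\varepsilon^{1/3}.$$
*The constant $K_\gamma$ depends only on an upper bound for $\gamma$.*

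The lower bound does not require bounded load. It is useful whenever the product $\gamma\varepsilon$ is small.

**Proof Sketch.** By the spectral theorem,
$$\kappa=\min_g\frac{\mathbb E(Lg)^2}{\mathbb E[gLg]}=\min_g\frac{\mathbb E[gLg]}{\operatorname{Var}g},\qquad \mathbb E[gLg]=\sum_i\mathbb E[v_i(\partial_ig)^2],\tag{3}$$
where $g$ ranges over nonconstant functions. Taking $g=X_1$ gives $\kappa\le1$. Since $\varepsilon\le\gamma$, the theorem is trivial for large enough constants unless $\varepsilon$ is below a small absolute constant $\varepsilon_0$. We assume $\varepsilon\le\varepsilon_0$ in Lemmas 1–3, and write $\lesssim$ for inequality up to an absolute constant.

Fix $g$. Put $u_i=\partial_ig$, $z_{ij}=\partial_i\partial_jg$ and $J_{ij}=\partial_i\partial_jF=\nabla_{ij}^2f_{\rm mt}(X)$. The first lemma expands the cross terms of $\mathbb E(Lg)^2$.

**Lemma 1.** *There is an absolute constant $K_0$ such that, for $i\ne j$,*
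$$\Big|\mathbb E[L_ig\,L_jg]-\mathbb E\big[v_iv_j(z_{ij}^2-J_{ij}u_iu_j)\big]\Big|\le\mathbb E\Big[v_iv_j\Big(\tfrac12z_{ij}^2+K_0J_{ij}^2(u_i^2+u_j^2)\Big)\Big].$$

We will spend the positive terms $z_{ij}^2$ to move the Hessian from $X$ to $\boldsymbol\pi$. For $A\subseteq\mathcal V$ define
$$m_A=\sum_{i\in A}v_iu_i^2,\qquad d_A=\sum_{i\ne j\in A}v_iv_jz_{ij}^2,\qquad M_A=\mathbb Em_A,\qquad D_A=\mathbb Ed_A,$$
$$\tau_A=1+\sum_{l\in A}\pi_l,\qquad\omega_A=1+\tau_A\,\mathbf 1[\,|S\cap A|\le3\,].$$
The weight $\omega_A$ is large only when $A$ is nearly empty although many of its items are likely to enter. The sampler leaves such states quickly, which gives a Hardy-type inequality.

**Lemma 2.** $\ \mathbb E[\omega_Am_A]\lesssim M_A+D_A$.

The key step replaces a product of indicators by a product of conditional probabilities, at a cost independent of $|A|$.

**Lemma 3.** *Let*
$$\Delta_A=\sum_{i\ne j\in A}\mathbb E\Big[\Big(\prod_{l\in A\setminus\{i,j\}}(1-X_l)-\prod_{l\in A\setminus\{i,j\}}(1-\pi_l)\Big)v_iv_ju_iu_j\Big].$$
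*Then $|\Delta_A|\lesssim\varepsilon M_A+\sqrt{M_AD_A}+D_A$.*

When these bounds are summed with weights $|w_A|$, each $z_{ij}^2$ is charged at most $\varepsilon$. This leaves
$$\mathbb E(Lg)^2\ge(1-K\gamma\varepsilon)\,\mathbb E[gLg]-\mathbb E\,Q(\boldsymbol\pi,\mathbf u),$$
and the last expectation is at most $\lambda\,\mathbb E[gLg]$. The upper bound comes from linear test functions. Appendix B.2 gives the details.

In the same regime the mean field bound is accurate (Appendix C).

**Corollary 2.** *If $\delta=1-\lambda-K\gamma\varepsilon>0$, then $\ 0\le\log Z-\max f\le\gamma\varepsilon n/(8\delta^2)$.*

### 3.2 Extension to Arbitrary Overlap

Below $\gamma_k$, a different argument removes the restriction on the overlap, at a polynomial cost in the rate.

**Theorem 4.** *Let $2\le k\le\infty$ and $0<\delta<1$. If $F$ has order at most $k$ and load at most $(1-\delta)\gamma_k$, then $\kappa(F)\ge c_\delta\,n^{1-1/\delta}$, where $c_\delta>0$ depends only on $\delta$.*

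The proof is in Appendix B.3.

## 4 Bounding the Mean Field Index

### 4.1 Gibbs Random Fields of Any Order

Complementing all variables turns an energy $\sum_A\theta_A\prod_{i\in A}X_i$ into the form (1) with $w_A=-\theta_A$ for $|A|\ge2$. It also preserves submodularity. Our results therefore hold for the usual monomial parametrization as well.

For at most $k-1$ numbers $t_r\in[0,1]$,
$$\Big(\sum_rt_r\Big)\prod_r(1-t_r)\le\frac1{\gamma_k}.\tag{4}$$
Indeed, put $y=\sum_r t_r$. By AM–GM the left side is at most $y(1-\frac y{k-1})^{k-1}$, which is largest at $y=(k-1)/k$. For $k=\infty$, use $ye^{-y}\le1/e$.

**Proposition 1.** *If $F$ has order at most $k$, then $\lambda\le\gamma/\gamma_k$. For finite $k$, equality holds for a single set of size $k$ with weight $-\gamma$.*

*Proof.* Apply $|a_ia_j|\le(a_i^2+a_j^2)/2$ in (2), and then (4):
$$Q(\mathbf x,\mathbf a)\le\sum_iv(x_i)a_i^2\sum_{A\ni i}|w_A|\Big(\sum_{j\in A\setminus i}x_j\Big)\prod_{l\in A\setminus i}(1-x_l)\le\frac\gamma{\gamma_k}\sum_iv(x_i)a_i^2 .$$
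For equality, take all $x_i=1/k$ and $\mathbf a$ constant. ∎

### 4.2 Submodular Energies

**Proposition 2.** *If $F$ is submodular, then $\lambda\le\gamma/4$, whatever its order. Equality holds for a single pair with weight $\gamma$.*

*Proof.* The entries of $\nabla^2f_{\rm mt}$ are nonpositive, so only pairs with $a_ia_j<0$ contribute positively to $Q$. Split each $A$ into $A_+=\{i\in A:a_i\ge0\}$ and $A_-=A\setminus A_+$. Put $b_i=\sqrt{v(x_i)}\,|a_i|$ and $\rho_{A,i}=x_i\prod_{l\in A\setminus i}(1-x_l)$. By (2), Cauchy–Schwarz and AM–GM,
$$Q\le2\sum_A|w_A|\sum_{i\in A_+,\,j\in A_-}\sqrt{\rho_{A,i}\,\rho_{A,j}}\;b_ib_j\le\sum_A|w_A|\Big(\sum_{i\in A_+}\rho_{A,i}\sum_{j\in A_-}\rho_{A,j}\Big)^{1/2}\sum_{i\in A}b_i^2 .$$
Let $P_\pm(r)$ be the probability under $q(\cdot|\mathbf x)$ that $|S\cap A_\pm|=r$. The product under the last square root equals $P_+(1)P_-(0)\cdot P_-(1)P_+(0)$. It is at most $1/16$, because $P_\pm(0)+P_\pm(1)\le1$. Hence $Q\le\frac\gamma4\sum_ib_i^2$.

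For equality, take $\mathbf x=(\frac12,\frac12)$ and $a_1=-a_2$. ∎

### 4.3 Set Cover, Facility Location & FLID

For a set cover function, $w_A$ is the total weight of the concepts whose set of covering items is exactly $A$. The load is at most the largest weight covered by one item. The overlap is the largest weight shared by two items.

A FLID energy is a modular function plus $\sum_{d=1}^D\max_{i\in S}W_{i,d}$, with $\mathbf W\ge0$. Facility location is a special case. Since
$$\max_{i\in S}W_{i,d}=\int_0^\infty\mathbf 1\big[S\cap\{i:W_{i,d}>t\}\ne\emptyset\big]\,dt,$$
this energy has the form (1) with at most $nD$ sets, and
$$\gamma\le\max_i\sum_dW_{i,d},\qquad\varepsilon=\max_{i\ne j}\sum_d\min\{W_{i,d},W_{j,d}\}.$$
The exact algorithm of [26] for $Z$ takes time $O(n^{D+1})$. Theorem 1 gives an approximation scheme polynomial in both $n$ and $D$ whenever the row sums of $\mathbf W$ are bounded by a constant below $e$. At small overlap, a constant below $4$ suffices.

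## 5 Conclusions

At small overlap, the concavity of the ELBO decides whether exact inference is tractable, at every interaction order. In terms of the load, the threshold is $e$ for general models and $4$ for log-submodular ones.

The first threshold needs no assumption on the overlap, but our proof of the second does. For log-submodular models with large overlap and load between $e$ and $4$, we prove that the ELBO is concave and leave exact inference open. We conjecture that it is tractable there for set cover functions. We also leave open whether the $O(n^2)$ Gibbs steps given by Theorem 1(ii) can be reduced to $O(n\log n)$.

# Appendix

## A There Exist Tractable Models Beyond Uniqueness

Fix $k\ge3$ and $\gamma_k<\gamma<4$. Consider the infinite hypertree in which every item lies in $d$ sets, each of size $k$ and weight $\gamma/d$. The log-odds at the root of a subtree obey the recursion
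$$\varphi(\theta)=h-(d-1)\log\Big(1-(1-e^{-\gamma/d})(1-\sigma(\theta))^{k-1}\Big).$$
Choose $h$ so that the fixed point satisfies $\sigma(\theta)=1/k$. At this point $\varphi'\to-\gamma/\gamma_k<-1$ as $d\to\infty$.

For large $d$, the fixed point is therefore repelling for the bounded increasing map $\varphi\circ\varphi$. The all-present and all-absent boundary conditions then have different limits along even depths, so uniqueness fails. Yet Theorem 1(ii) applies to every finite hypergraph with these parameters in which two items share at most one set, because its overlap is at most $\gamma/d$.

## B Proofs for Section 3

### B.1 Hardness: Proof of Theorem 2

As in [14, 24], we use a gadget with two phases to encode a cut. By [6], there is $\alpha_0>0$ such that the maximum cut $\mathrm{MC}$ of a cubic graph $(U,E)$ is NP-hard to estimate within $\pm\alpha_0|U|$.

**Step I: two phases.** The ELBO $f_0$ of $F_0$ is not concave, so it lies strictly below its concave envelope at some interior point $\mathbf x$. Subtract from $F_0$ the linear function given by a supergradient of the envelope at $\mathbf x$. This changes only the external field. Now $\mathbf x$ is a convex combination of global maximizers of $f_0$, but is not itself a maximizer.

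Two maximizers therefore differ in some coordinate, say the first. Let $c_0-s$ and $c_0+s$, with $s>0$, be the extreme values of that coordinate over all maximizers. Put $f_0^*=\max f_0$.

**Step II: encoding the cut.** Take a copy $X^a$ of the gadget for each $a\in U$. For a small rational $\eta>0$, put
$$F_1=\sum_{a\in U}F_0(X^a)-\eta\sum_{ab\in E}(X^a_1-c_0)(X^b_1-c_0).$$
Up to affine terms, each edge adds a pair of weight $+\eta$ in (1). The load and the index thus grow by at most $3\eta$.

Fix $\rho>0$. By compactness there is $\nu>0$ such that $f_0(\mathbf x)\le f_0^*-\nu$ whenever $|x_1-c_0|\ge s+\rho$. Take $3\eta\le\min\{\nu,\eta_0\}$. We claim that the ELBO $f_1$ of $F_1$ satisfies
$$0\le\max f_1-|U|f_0^*-\eta s^2(2\,\mathrm{MC}-|E|)\le3\eta\rho|U|.\tag{5}$$

For the lower bound, place the two extreme maximizers on the two sides of a maximum cut.

For the upper bound, let $y_a=x_1^a-c_0$, and let $\bar y_a$ be its projection onto $[-s,s]$. Replacing $y$ by $\bar y$ changes the coupling term by at most $3\eta\sum_a|y_a-\bar y_a|$. The contribution of each $a$ is either at most $3\eta\rho$, or at most $3\eta\le\nu$ and offset by the loss in $f_0(\mathbf x^a)$. Finally, the multilinear function $-\sum_{ab}\bar y_a\bar y_b$ is maximized at a vertex of $[-s,s]^U$, with value $s^2(2\,\mathrm{MC}-|E|)$.

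**Step III: making mean field exact.** Let $F_1$ have $n_1$ items. Replace each item $i$ by $N$ copies, and let $\bar X_i$ be their average. Define $F_2(X)=N f_{1,\rm mt}(\bar X)$. A set $A$ is then replaced by its $N^{|A|}$ transversals, each of weight $w_AN^{1-|A|}$. The order, the load and the signs are unchanged, and the overlap is divided by $N$.

The index does not increase. To see this, let $y_i$ be the average of $v(x_l)a_l$ over the copies $l$ of $i$. Then
$$Q_{F_2}(\mathbf x,\mathbf a)=N\,\mathbf y^\top\nabla^2f_{1,\rm mt}(\bar{\mathbf x})\,\mathbf y\le\lambda(F_1)\sum_i\frac{Ny_i^2}{v(\bar x_i)}\le\lambda(F_1)\sum_lv(x_l)a_l^2 ,$$
where the last step uses Cauchy–Schwarz and the concavity of $v$.

Giving all copies equal marginals, and using $\binom N{Nt}\le e^{NH(t)}$, we obtain
$$N\max f_1\le\max f_2\le\log Z(F_2)\le N\max f_1+n_1\log(N+1).$$
An estimate of $\max f_2$ or $\log Z(F_2)$ within $\alpha n_1N$ thus gives $\max f_1$ within $n_1(\alpha+N^{-1}\log(N+1))$.

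Choose $\rho$ small compared with $\alpha_0s^2$, then $\eta$ as above, then $N$ large and $\alpha$ small. By (5), the estimate determines $\mathrm{MC}$ within $\alpha_0|U|$. All constants are independent of the graph. Rounding the fields and the constants in (5) to rationals of fixed precision adds an arbitrarily small multiple of $|U|$ to the error. ∎

### B.2 Detailed Proof of Theorem 3

Write $\phi^{(k)}$ for the function $\phi$ evaluated with $X_k$ flipped. We use the identities
$$\mathbb E[(X_k-\pi_k)\phi\mid X_{-k}]=v_k\,\partial_k\phi,\qquad\partial_k(\phi\psi)=\phi\,\partial_k\psi+\psi^{(k)}\partial_k\phi.\tag{6}$$
By (2), $|J_{ij}|\le\varepsilon$. Flipping $X_j$ moves the logit of $\pi_i$ by $\pm J_{ij}$. The functions $\log\pi$, $\log(1-\pi)$ and $\log v(\pi)$ are $1$-Lipschitz in the logit. Hence the flip changes each of $\pi_i$, $1-\pi_i$ and $v_i$ by a factor of at most $e^{|J_{ij}|}\le2$.

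**Proof of Lemma 1.** Condition on all coordinates other than $i$ and $j$, so that $J=J_{ij}$ and $z=z_{ij}$ are constants. Apply (6) in coordinate $i$ and then in coordinate $j$:
$$\begin{aligned}\mathbb E[L_ig\,L_jg]&=\mathbb E\big[v_iu_i\,\partial_i\big((X_j-\pi_j)u_j\big)\big]\\&=z\,\mathbb E[(X_j-\pi_j)v_iu_i]-\mathbb E\big[v_iu_iu_j^{(i)}\partial_i\pi_j\big]\\&=\mathbb E\big[v_iv_jz^2+z\,v_ju_i^{(j)}\partial_jv_i-v_iu_iu_j^{(i)}\partial_i\pi_j\big].\end{aligned}$$
Here $u_i^{(j)}=u_i\pm z$ and $u_j^{(i)}=u_j\pm z$. Also $|\partial_jv_i|\le2|J|v_i$ and $\partial_i\pi_j=Jv_j(1+O(|J|))$. The integrand therefore differs from $v_iv_j(z^2-Ju_iu_j)$ by at most a constant times
$$v_iv_j\big(|J|z^2+|J|\,|z|\,|u_i|+J^2|u_iu_j|\big).$$
For small $\varepsilon_0$, the claim follows by AM–GM. ∎

**Proof of Lemma 2.** Let $i\in A$ and $|S\cap A|\le3$. Then
$$\tau_A\le5+\sum_{l\in A\setminus(S\cup\{i\})}\pi_l .$$
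For such an $l$, put $T=S\cup\{l\}$. The quantities $\pi_l$, $v_l$ and $z_{il}$ agree at $S$ and $T$. Moreover,
$$p(S)\pi_l=(p(S)+p(T))\,v_l\le p(T),\qquad u_i(S)^2\le2u_i(T)^2+2z_{il}^2,\qquad v_i(S)\le2v_i(T).$$
It follows that
$$p(S)\,\pi_l\,v_i(S)u_i(S)^2\le4p(T)v_i(T)u_i(T)^2+4\sum_{R\in\{S,T\}}p(R)\,v_i(R)\,v_l\,z_{il}^2 .$$
Sum over $i$, $S$ and $l$. Since $|T\cap A|\le4$, each pair $(i,T)$ arises from at most four choices of $l$. For fixed $(i,l)$, the pairs $\{S,T\}$ are disjoint. Hence $\mathbb E[\omega_Am_A]\le22M_A+4D_A$. ∎

**Proof of Lemma 3.** We drop the subscript $A$ from $\tau,\omega,m,d$.

*Step I: interpolation.* For $r\in[0,1]$, let $\zeta_l(r)=(1-r)(1-X_l)+r(1-\pi_l)$, so that $\zeta_l'=X_l-\pi_l$. For distinct $i,j,k\in A$, put
$$\Phi_{ijk}=\int_0^1\prod_{l\in A\setminus\{i,j,k\}}\zeta_l(r)\,dr .$$
The difference of products in $\Delta_A$ equals $-\sum_{k\in A\setminus\{i,j\}}(X_k-\pi_k)\Phi_{ijk}$. By (6),
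$$\Delta_A=-\sum_{i,j,k\text{ distinct}}\mathbb E\big[v_k\,\partial_k(\Phi_{ijk}\,v_iv_j\,u_iu_j)\big].\tag{7}$$

*Step II: bounding $\Phi$.* We show that, at every $X$,
$$\Phi_{ijk},\ \Phi_{ijk}^{(k)}\lesssim\omega/\tau^2,\qquad|\partial_k\Phi_{ijk}|\lesssim\varepsilon\,\omega/\tau^2.\tag{8}$$
Let $B=A\setminus\{i,j,k\}$ and $N=|S\cap B|$. We have $\zeta_l=1-r\pi_l$ for $l\notin S$, and $\zeta_l=r(1-\pi_l)$ for $l\in S$.

Flipping $X_k$ affects $\prod_{l\in B}\zeta_l$ only through the logits of the $\pi_l$, each of which moves by at most $\varepsilon$. Move these logits linearly from their values at $X$ to their values after the flip, and write $\tilde\pi_l$ for the intermediate probabilities. Put
$$b=r\sum_{l\in B\setminus S}\tilde\pi_l+\sum_{l\in B\cap S}\tilde\pi_l .$$
Since $\tilde\pi_l\ge\pi_l/2$, we have $b\ge r(\tau-4)/2$.

Along this path the product is at most $r^Ne^{-b}$. The derivative of $\log\zeta_l$ with respect to its logit has absolute value at most $r\tilde\pi_l$ for $l\notin S$, and exactly $\tilde\pi_l$ for $l\in S$. So the derivative of the product along the path has absolute value at most
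$$\varepsilon b\,r^Ne^{-b}\le\varepsilon\,r^Ne^{-b/2}\lesssim\varepsilon\,r^Ne^{-r\tau/4}.$$
The integral $\int_0^1r^Ne^{-r\tau/4}dr$ is at most $16/\tau^2$ if $N\ge1$, and at most $4/\tau$ if $N=0$. In the second case $|S\cap A|\le3$, so $\omega\ge\tau$. This proves (8).

*Step III: summation.* By (8), the product rule, and the stability of $v_i$ and $v_j$ under a flip,
$$|\partial_k(\Phi_{ijk}v_iv_ju_iu_j)|\lesssim\frac\omega{\tau^2}\,v_iv_j\big(\varepsilon|u_iu_j|+|u_iz_{jk}|+|u_jz_{ik}|+|z_{ik}z_{jk}|\big).$$
Since $\sum_{l\in A}v_l\le\tau$, Cauchy–Schwarz gives, for sums over distinct $i,j,k\in A$,
$$\sum v_iv_jv_k|u_iu_j|\le\tau^2m,\qquad\sum v_iv_jv_k|u_iz_{jk}|\le\tau^{3/2}\sqrt{md},\qquad\sum v_iv_jv_k|z_{ik}z_{jk}|\le\tau d .$$
Insert these bounds in (7) and use $\omega\le2\tau$:
$$|\Delta_A|\lesssim\mathbb E\big[\varepsilon\,\omega m+\sqrt{\omega m\cdot d}+d\big].$$
Cauchy–Schwarz and Lemma 2 complete the proof. ∎

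**The lower bound.** Let $M=M_{\mathcal V}=\mathbb E[gLg]$ and $D=D_{\mathcal V}$. By the definitions of load and overlap,
$$\sum_A|w_A|M_A\le\gamma M,\qquad\sum_A|w_A|D_A\le\varepsilon D.\tag{9}$$
We have $\mathbb E(Lg)^2=M+\sum_{i\ne j}\mathbb E[L_ig\,L_jg]$, and we apply Lemma 1 to each cross term. By (2), the main terms satisfy
$$\sum_{i\ne j}\mathbb E[v_iv_jJ_{ij}u_iu_j]=\mathbb E\,Q(\boldsymbol\pi,\mathbf u)-\sum_Aw_A\Delta_A .$$
For the error terms, $J_{ij}^2\le\varepsilon\sum_{A\ni i,j}|w_A|\,\mathbf 1[S\cap A\subseteq\{i,j\}]$. Therefore
$$\sum_{i\ne j}v_iv_jJ_{ij}^2u_i^2\le\varepsilon\sum_A|w_A|\,\omega_Am_A .$$
Lemmas 2 and 3, together with (9) and Cauchy–Schwarz over $A$, now give
$$\big|\mathbb E(Lg)^2-M-D+\mathbb E\,Q(\boldsymbol\pi,\mathbf u)\big|\le\tfrac12D+O\big(\gamma\varepsilon M+\sqrt{\gamma\varepsilon MD}+\varepsilon D\big)\le D+K\gamma\varepsilon M,\tag{10}$$
provided $\varepsilon_0$ is small enough.

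At every $X$, the definition of the index gives $Q(\boldsymbol\pi,\mathbf u)\le\lambda\sum_iv_iu_i^2$. Hence $\mathbb E(Lg)^2\ge(1-\lambda-K\gamma\varepsilon)M$. By (3), this proves the lower bound for every external field.

**The upper bound.** We first bound the fluctuations of the local fields $\theta_i=\partial_iF$. Using $v_j\le\pi_j$,
$$\sum_{j\ne i}\mathbb E[v_jJ_{ij}^2]\le\varepsilon\sum_{A\ni i}|w_A|\sum_{j\in A\setminus i}\Pr\big[S\cap(A\setminus i)=\{j\}\big]\le\gamma\varepsilon.\tag{11}$$
So $\operatorname{Var}\theta_i\le\gamma\varepsilon/\kappa$ by (3).

Fix $\mathbf x\in(0,1)^n$ and $\mathbf a$ with $\sum_iv(x_i)a_i^2=1$. Choose the external field so that $p$ has marginals $\mathbf x$. This is possible because $p$ has full support. Let $\kappa$ be the relaxation rate for this field. Below, $O_\gamma$ hides constants depending only on an upper bound for $\gamma$.

The values of $\theta_i$ lie in an interval of length $\gamma$. Since $x_i=\mathbb E\sigma(\theta_i)$, this interval also contains $\theta_i^*=\sigma^{-1}(x_i)$. On it, $\sigma$ and $\sigma'$ each vary by a factor of at most $e^\gamma$. Comparing $\theta_i$ with an independent copy $\theta_i'$ gives
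$$\mathbb E|\theta_i-\theta_i^*|\le e^\gamma\,\mathbb E|\theta_i-\theta_i'|\le\eta:=e^\gamma\sqrt{2\gamma\varepsilon/\kappa}.$$

Take $g=\mathbf a^\top X$. Then $\mathbf u=\mathbf a$, $D=0$, $M\le e^\gamma$, and $|M-1|\le e^\gamma\eta$.

To compare $Q(\boldsymbol\pi,\mathbf a)$ with $Q(\mathbf x,\mathbf a)$, put $t_A=\sum_{l\in A}x_l$ and $e_l=|\theta_l-\theta_l^*|$. Move the logits linearly from $\boldsymbol\theta^*$ to $\boldsymbol\theta$. Along this path, the coefficient $v_iv_j\prod_{l\in A\setminus\{i,j\}}(1-\pi_l)$ is at most
$$e^{2\gamma+2}\,v(x_i)v(x_j)\exp(-e^{-\gamma}t_A).$$
Its logarithmic derivative has absolute value at most $e_i+e_j+e^\gamma\sum_{l\in A}x_le_l$. Also $\sum_{i,j\in A}v(x_i)v(x_j)|a_ia_j|\le t_A\sum_{i\in A}v(x_i)a_i^2$. Hence
$$\big|\mathbb E\,Q(\boldsymbol\pi,\mathbf a)-Q(\mathbf x,\mathbf a)\big|\le O_\gamma(\eta)\sum_A|w_A|\,t_A(1+t_A)\exp(-e^{-\gamma}t_A)\sum_{i\in A}v(x_i)a_i^2=O_\gamma(\eta).$$

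By (3) and (10), $\kappa M\le M-\mathbb E\,Q(\boldsymbol\pi,\mathbf a)+K\gamma\varepsilon M$. Since $\kappa\le1$, this yields
$$\kappa\le1-Q(\mathbf x,\mathbf a)+O_\gamma\big(\sqrt{\varepsilon/\kappa}\big).$$
Either $\kappa\le\varepsilon^{1/3}$, or the last term is $O_\gamma(\varepsilon^{1/3})$. Letting $Q(\mathbf x,\mathbf a)$ approach $\lambda$ finishes the proof. ∎

### B.3 Proof of Theorem 4

Consider the class of energies with order at most $k$ and load at most $\gamma=(1-\delta)\gamma_k$. Substituting $x_i=s\in[0,1]$ in $f_{\rm mt}$ gives an energy on $\mathcal V\setminus i$, in which each $A\ni i$ becomes $A\setminus i$ with weight $(1-s)w_A$. This energy is again in the class. Call its distribution $p_s$. Taking $s\in\{0,1\}$ shows that the class is closed under conditioning.

Differentiating the log-partition function of $p_s$ in $s$ gives the exact formula
$$\sigma^{-1}\big(p(X_i=1)\big)=h_i+\int_0^1\sum_{A\ni i}w_A\;p_s\big(S\cap(A\setminus i)=\emptyset\big)\,ds.\tag{12}$$

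Perturb the field to $\mathbf h+t\mathbf a$, where $\|\mathbf a\|_\infty\le1$. We prove by induction on $n$ that the $t$-derivative of the left side of (12) has absolute value at most $1/\delta$. For $n=1$ it equals $a_1$.

For the inductive step, order the items of $A\setminus i$ and write the probability in (12) as $\prod_r(1-y_r)$. Here $y_r$ is the marginal of the $r$-th item under $p_s$, given that the earlier ones are absent. Each $y_r$ is a marginal of a smaller model in the class. By induction and (4),
$$\Big|\frac d{dt}\prod_r(1-y_r)\Big|\le\frac1\delta\Big(\sum_ry_r\Big)\prod_r(1-y_r)\le\frac1{\delta\gamma_k}.$$
The derivative of (12) is thus at most $1+\gamma/(\delta\gamma_k)=1/\delta$ in absolute value, as claimed.

Let $\Psi_{ij}=p(X_j=1|X_i=1)-p(X_j=1|X_i=0)$ for $j\ne i$, and $\Psi_{ii}=0$. The derivative just bounded equals $a_i+\sum_j\Psi_{ij}a_j$. So every absolute row sum of $\Psi$ is at most $\eta=1/\delta-1$. Also $|\Psi_{ij}|\le\tanh(\gamma/4)\le\tanh1$, because $\partial_jF$ ranges over an interval of length at most $\gamma$. Both bounds hold under every conditioning.

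We now apply the theorem of Anari, Liu and Oveis Gharan [3]. It states that if $\lambda_{\max}(\Psi)\le\eta_r<r$ under every conditioning that leaves $r+1$ variables free, then the Gibbs sampler has spectral gap at least $\frac1n\prod_{r=1}^{n-1}(1-\eta_r/r)$. This gives
$$\kappa\ge\prod_{r=1}^{n-1}\big(1-\min\{\eta/r,\ \tanh1\}\big)\ge c_\delta\,n^{-\eta}.\qquad∎$$

## C Accuracy of the Mean Field Lower Bound

We prove Corollary 2 using Plefka's interpolation [22]. For models of bounded order, other bounds on this gap appear in [18].

Let $\mathbf x$ be the vector of marginals of $p$. For $s\in[0,1]$, put
$$\Gamma(s)=\min_{\mathbf b}\big\{\log Z(sF+\mathbf b^\top X)-\mathbf b^\top\mathbf x\big\}.$$
The minimizer is unique and smooth in $s$. It defines a distribution $p_s$ with marginals $\mathbf x$, where $p_0=q(\cdot|\mathbf x)$ and $p_1=p$. Differentiation gives
$$\Gamma'(s)=\mathbb E_{p_s}F,\qquad\Gamma''(s)=\min_{\mathbf a}\operatorname{Var}_{p_s}(F-\mathbf a^\top X).$$
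In particular, $\Gamma(0)+\Gamma'(0)=f(\mathbf x)$ and $\Gamma(1)=\log Z$.

By Theorem 3, each $p_s$ has relaxation rate at least $\delta$. The proof of (11) applies under $p_s$, with $v_j$ taken for $p_s$ and $J_{ij}$ taken for $F$. Choose $a_i=\mathbb E_{p_s}\partial_iF$ and apply (3) twice:
$$\Gamma''(s)\le\frac1{4\delta}\sum_i\operatorname{Var}_{p_s}(\partial_iF)\le\frac{\gamma\varepsilon n}{4\delta^2}.$$
Taylor's formula gives $\log Z-f(\mathbf x)\le\gamma\varepsilon n/(8\delta^2)$. ∎

## D Proofs for Section 2

**From relaxation rates to algorithms.** After step 1 of Algorithm 1, the logit of $x_i$ lies between the extreme values of $\partial_iF$. So $\log(q/p)$ changes by at most $\gamma$ per flip, and $q/p\le e^{\gamma n}$. The operator $I-L/n$ is an average of orthogonal projections, hence positive semidefinite. After $nT$ steps, the $\chi^2$-divergence from $p$ is therefore at most $e^{\gamma n-2\kappa T}$. This gives the total variation bound stated in Section 3.1.

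To estimate $Z$, let $G=F-\log q$ and $R=\lceil\gamma n\rceil+1$, and let $\mu_r\propto q\,e^{rG/R}$. Then
$$Z=\prod_{r=0}^{R-1}\mathbb E_{\mu_r}\,e^{G/R}.$$
Each integrand varies by a factor of at most $e$. By Hoeffding's inequality, polynomially many approximate samples estimate each factor within relative error $O(\xi/R)$. The energy of $\mu_r$ is $(r/R)F$ plus an affine function, so our bounds on $\kappa$ apply to it. Thus Theorems 3 and 4 give tractability whenever they bound $1/\kappa$ by a polynomial.

**Proof of Theorem 1.** (i) For $\gamma<\gamma_k$, apply Proposition 1 and Theorem 4. For $\gamma>\gamma_k$, choose a finite $k'\le k$ and a rational $w$ with $\gamma_{k'}<w<\gamma$. A single set of size $k'$ and weight $-w$ has index $w/\gamma_{k'}>1$. Apply Theorem 2 to it.

(ii) For $\gamma<4$, Proposition 2 gives $\lambda\le\gamma/4$. With $c=1/(32K)$, Theorem 3 gives
$$\kappa\ge\frac{4-\gamma}4-4Kc(4-\gamma)=\frac{4-\gamma}8 .$$
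For $\gamma>4$, apply Theorem 2 to a single pair of rational weight $w\in(4,\gamma)$. The resulting instances have nonnegative weights, so they are set cover functions with an external field. ∎

**Proof of Corollary 1.** In the tractable cases, subadditivity shows that Theorem 1 applies to each of the three log-partition functions.

In the hard cases, the hard instances $F$ can be taken with load below $5$. Put $\beta=1$ and $F'=F''=F/2$. The load of $F/2$ is below $e$, so $\log Z(F/2)$ can be estimated by Theorem 1(i). An estimate of the PA objective would then give an estimate of $\log Z(F)$. ∎
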